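# A Short Regret Analysis for Fairness of Exposure in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm that recommends items also decides how much attention each item receives. Wang, Bai, Sun and Joachims (2021) require this attention to be proportional to merit. Their main result bounds the fairness regret and the reward regret of four algorithms for multi-armed and linear bandits. We give one short, self-contained proof of all eight bounds, for the same algorithms and under the same assumptions. Both regrets reduce to the product of a standardized error and a mean confidence width. One exponential moment controls the widths of every algorithm, both in expectation and with high probability. For Thompson sampling, the proof needs no confidence region, truncation or failure event. A few further lines remove all dependence on the number of arms from the fairness regret of linear Thompson sampling.

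## 1 Introduction

When a platform learns what to recommend, the providers of the items compete for the attention of its users. Reward maximization settles this competition harshly. If two articles have click rates of 5.0% and 4.9%, a successful learner eventually stops showing the second. The FairX setting of Wang et al. (2021) replaces this target by a randomized policy that shows each item with probability proportional to its merit. A learner is then judged by the reward it loses against this policy and by its distance from it.

The main result of Wang et al. is that optimism and posterior sampling both succeed on both counts. With $K$ arms, dimension $d$, horizon $T$, and a merit function that is $L$-Lipschitz and at least $\gamma$, their guarantees are as follows.

| Algorithm | Fairness regret | Reward regret | Type of guarantee |
|---|---|---|---|
| FairX-UCB | $\widetilde O(L\sqrt{KT}/\gamma)$ | $\widetilde O(\sqrt{KT})$ | high probability |
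| FairX-TS | $\widetilde O(L\sqrt{KT}/\gamma)$ | $\widetilde O(\sqrt{KT})$ | Bayesian |
| FairX-LinUCB | $\widetilde O(Ld\sqrt{T}/\gamma)$ | $\widetilde O(d\sqrt{T})$ | high probability |
| FairX-LinTS | $\widetilde O(L\sqrt{dT}/\gamma)$ | $\widetilde O(d\sqrt{T})$ | Bayesian |

Here $\widetilde O$ hides logarithmic factors.

Two obstacles account for much of the length of the original analysis. First, regret is charged to the whole policy, while the learner observes only the arm that was drawn. The original proofs connect the two by martingale concentration, separately in each setting. Second, under Thompson sampling the policy is correlated with its own estimation error, which is unbounded. The original proofs truncate it and then estimate the contribution of each failure event.

We handle the first obstacle by following the *inverse* determinant of the design matrix, whose conditional expectation shrinks at a rate set by the whole policy. We handle the second by standardizing the error and applying the Cauchy–Schwarz inequality, which needs neither independence nor boundedness. What remains for each algorithm is to estimate one scalar per round.

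## 2 Related Work

The setting, the algorithms and the eight rates are due to Wang et al. (2021), who build on the notion of fair exposure of Singh and Joachims (2018). Later work adapts the setting to restless bandits (Sood et al., 2024) and to combinatorial bandits with delays (Chen et al., 2024). The latter also treats both UCB and Thompson sampling, but its bounds hold in expectation and grow at least as $K\sqrt T$, so they do not recover the table above. We know of no earlier simplification of the eight bounds.

Lemma A.1.1 below is a symmetric form, with a shorter proof, of an inequality of Wang et al. The idea of using the minimum merit to turn fairness regret into an on-policy error is theirs. The determinant identity behind Lemma A.1.2 comes from the elliptical potential lemma (Lai and Wei, 1982; Dani et al., 2008; Abbasi-Yadkori et al., 2011), and we combine it with the usual Chernoff argument for nonnegative variables. Efroni et al. (2020) prove a related bound for randomized policies. Like Wang et al., they add a martingale concentration step to the deterministic lemma. Our confidence calculation for FairX-LinUCB is the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011), written out in full.

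For posterior sampling, the cancellation between sampled and true values is standard (Osband et al., 2013; Russo and Van Roy, 2014). Replacing confidence sets by Cauchy–Schwarz is known for conventional reward regret (Russo and Van Roy, 2016; Kalkanli and Özgür, 2020; Hamidi and Bayati, 2021). Zhu et al. (2026) use the same cancellation and the same Gaussian law of the sampling error as we do, together with a truncation. These works do not consider fairness regret. Our contribution is the common short proof of the FairX guarantees, and the crossing argument that gives Theorem 4.3.2.

## 3 Stochastic Multi-Armed Bandits in the FairX Setting

We first recall the multi-armed problem and state explicit bounds for its two algorithms. Appendix A contains every proof.

### 3.1 FairX Setting for Stochastic MAB

Arm $a\in[K]$ yields independent, identically distributed rewards with unknown mean $\mu^\star_a$. In round $t$ the learner picks a distribution $\pi_t$ on $[K]$, draws $a_t\sim\pi_t$, and observes a reward $r_t$ from that arm. Given a merit function $f>0$, define for $u\in\mathbb R^K$

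$$
Z(u)=\sum_a f(u_a),\qquad p_a(u)=\frac{f(u_a)}{Z(u)},\qquad J(u)=p(u)\cdot u .
$$

Thus $p(u)$ is the fair policy for the mean vector $u$, and $J(u)$ is its value. With $\pi^\star=p(\mu^\star)$, the fairness regret and the reward regret are

$$
\mathrm{FR}_T=\sum_{t=1}^T\|\pi^\star-\pi_t\|_1,\qquad
\mathrm{RR}_T=\sum_{t=1}^T(\pi^\star-\pi_t)\cdot\mu^\star .
$$

**Condition 3.1.1 (Minimum Merit).** $f\ge\gamma>0$.

**Condition 3.1.2 (Lipschitz Continuity).** $|f(y)-f(y')|\le L|y-y'|$ for all $y,y'$.

Only the fairness bounds use these conditions.

### 3.2 FairX-UCB Algorithm

Let $N_{t,a}$ and $\hat\mu_{t,a}$ be the number of pulls and the empirical mean of arm $a$ before round $t$. The first $K$ rounds pull each arm once, as the original analysis presupposes. Afterwards the algorithm plays $\pi_t=p(\mu_t)$, where $\mu_t$ maximizes $J$ over

$$
\mathrm{CR}_t=\bigl\{\mu:\ |\mu_a-\hat\mu_{t,a}|\le\alpha/\sqrt{N_{t,a}}\ \text{ for all }a\bigr\}.
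$$

**Theorem 3.2.1 (FairX-UCB Fairness and Reward Regret).** *Let the rewards lie in $[-1,1]$, let $T>K$ and $\delta\in(0,1)$, and take $\alpha=\sqrt{2\ln(4TK/\delta)}$. Put*

$$
B=4\alpha\sqrt{T\bigl(K\ln(1+T/K)+\ln(2/\delta)\bigr)}=\widetilde O(\sqrt{KT}).
$$

*With probability at least $1-\delta$, we have $\mathrm{RR}_T\le 2K+B$ and, under Conditions 3.1.1 and 3.1.2, $\mathrm{FR}_T\le 2K+2LB/\gamma$.*

The initialization cost $2K$ also appears in the original bounds.

### 3.3 FairX-TS Algorithm

This algorithm draws $\mu_t$ afresh from the posterior of $\mu^\star$ and plays $\pi_t=p(\mu_t)$. Its Bayesian regrets are $\mathbb E\,\mathrm{FR}_T$ and $\mathbb E\,\mathrm{RR}_T$, where the expectation includes the prior.

**Theorem 3.3.1 (FairX-TS Fairness and Reward Regret).** *Let $\mu^\star\sim\mathcal N(0,I_K)$, and let the rewards of arm $a$ have law $\mathcal N(\mu^\star_a,1)$. For any $T\ge1$, put*

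$$
B=4\sqrt{KT\ln(2K)\ln(1+T/K)}=\widetilde O(\sqrt{KT}).
$$

*Then $\mathbb E\,\mathrm{RR}_T\le B$ and, under Conditions 3.1.1 and 3.1.2, $\mathbb E\,\mathrm{FR}_T\le 2LB/\gamma$.*

## 4 Stochastic Linear Bandits in the FairX Setting

We next allow the arms to carry features that change over time.

### 4.1 FairX Setting for Stochastic Linear Bandits

Round $t$ begins with contexts $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$ of Euclidean norm at most one, which form the rows of a matrix $X_t$. They may depend on the past. Writing $x_t=x_{t,a_t}$, the reward is $r_t=\mu^\star\cdot x_t+\eta_t$. The target policy is $\pi^\star_t=p(X_t\mu^\star)$, and

$$
\mathrm{FR}_T=\sum_{t=1}^T\|\pi^\star_t-\pi_t\|_1,\qquad
\mathrm{RR}_T=\sum_{t=1}^T(\pi^\star_t-\pi_t)\cdot X_t\mu^\star .
$$

The multi-armed problem is the case $d=K$, $X_t=I_K$. We write $\|x\|_V^2=x^\top Vx$ and

$$
V_t=I_d+\sum_{s<t}x_sx_s^\top,\qquad \Lambda_t=d\ln(1+t/d).
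$$

From here on, except in the analysis of FairX-UCB, $\hat\mu_t=V_t^{-1}\sum_{s<t}r_sx_s$ is the ridge estimate.

### 4.2 FairX-LinUCB Algorithm

The algorithm plays $\pi_t=p(X_t\mu_t)$, where $\mu_t$ maximizes $J(X_t\mu)$ over

$$
\mathrm{CR}_t=\{\mu:\ \|\mu-\hat\mu_t\|_{V_t}^2\le\beta_t\}.
$$

We keep the original radius $\beta_t=\bigl(1+\sqrt{\Lambda_t+2\ln(1/\delta_t)}\bigr)^2$, where the numbers $\delta_t=3\delta/(\pi^2t^2)$ sum to $\delta/2$.

**Theorem 4.2.1 (FairX-LinUCB Fairness and Reward Regret).** *Let $\|\mu^\star\|_2\le1$, and let $\eta_t$ be $1$-sub-Gaussian given everything up to and including the draw of $a_t$. For any $T\ge1$ and $\delta\in(0,1)$, put*

$$
B=\sqrt{8\beta_TT\bigl(\Lambda_T+\ln(2/\delta)\bigr)}=\widetilde O(d\sqrt T).
$$

*With probability at least $1-\delta$, we have $\mathrm{RR}_T\le B$ and, under Conditions 3.1.1 and 3.1.2, $\mathrm{FR}_T\le 2LB/\gamma$.*

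### 4.3 FairX-LinTS Algorithm

The algorithm draws $\mu_t$ afresh from the posterior and plays $\pi_t=p(X_t\mu_t)$. As usual in the Bayesian model, new contexts are independent of $\mu^\star$ given the observed past.

**Theorem 4.3.1 (FairX-LinTS Fairness and Reward Regret).** *Let $\mu^\star\sim\mathcal N(0,I_d)$, with independent $\mathcal N(0,1)$ noise. For any $T\ge1$, put*

$$
\kappa=\min\{d,\,4\ln(2K)\},\qquad B=2\sqrt{\kappa T\Lambda_T}.
$$

*Then $\mathbb E\,\mathrm{RR}_T\le B$ and, under Conditions 3.1.1 and 3.1.2, $\mathbb E\,\mathrm{FR}_T\le2LB/\gamma$.*

Using $\kappa\le d$ gives reward regret $\widetilde O(d\sqrt T)$. Using $\kappa\le4\ln(2K)$ gives fairness regret $\widetilde O(L\sqrt{dT}/\gamma)$. The original fairness bound likewise hides a logarithm of $K$, in a factor $\sqrt{\ln(KT)}$. The next theorem shows that this factor can be dropped.

**Theorem 4.3.2 (Sharper Fairness Regret for Thompson Sampling).** *Assume Conditions 3.1.1 and 3.1.2. In the settings of Theorems 4.3.1 and 3.3.1, respectively,*

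$$
\mathbb E\,\mathrm{FR}_T\le\frac{5L}{\gamma}\sqrt{dT\ln(1+T/d)}
\qquad\text{and}\qquad
\mathbb E\,\mathrm{FR}_T\le\frac{7L}{\gamma}\sqrt{KT}.
$$

## 5 Discussion

### 5.1 Which steps are no longer needed?

The original analysis sums confidence widths using two applications of Azuma's inequality, a counting argument and the elliptical potential lemma. For Thompson sampling, it then converts the resulting tail bound back into an expectation. Lemma A.1.2 replaces all of these steps.

The largest saving is for Thompson sampling. The original fairness proof truncates the sampled error at every arm and round, and then bounds the remainder. The original reward proof imports the UCB confidence regions, truncates the prior, and splits over three events. Appendix A.4 obtains all four Bayesian bounds from one Gaussian second moment.

No result from the bandit literature is used as a black box. Beyond elementary linear algebra and Gaussian integration, we need only the inequalities of Markov, Jensen, Cauchy–Schwarz and Hoeffding.

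### 5.2 Is anything lost?

All eight guarantees keep their stated rates, assumptions and tuning. Inside the $\widetilde O$, treating the multi-armed problem as a linear one costs a factor $\sqrt{\ln(1+T/K)}$ relative to the explicit FairX-UCB estimates in the original appendix. Appendix A.6 removes this factor. Wang et al. also prove lower bounds showing that the two conditions on $f$ are needed. Those are separate results, and we do not revisit them.

## 6 Conclusions

The FairX guarantees follow from one comparison of policies and one bound on widths, neither of which depends on the algorithm. Optimism and posterior sampling enter only through the size of a standardized error and the sign or mean of a value gap. The symmetry of the comparison also gives a fairness bound for linear Thompson sampling that does not depend on the number of arms.

## A Proofs of the Theorems

### A.1 Ingredients Common to All Four Algorithms

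We use the notation of Section 4.1 throughout. Let $\mathcal F_t$ be generated by $\mu^\star$ and everything that precedes the draw of $a_t$, including $X_t$, $\mu_t$ and $\pi_t$. Define the widths

$$
w_{t,a}=\|x_{t,a}\|_{V_t^{-1}}\in[0,1],\qquad
\sigma_t=\sum_a\pi_t(a)w_{t,a},\qquad
W_T=\sum_{t=1}^T\sigma_t^2 .
$$

In the multi-armed case, $w_{t,a}=(1+N_{t,a})^{-1/2}$. Since $\operatorname{tr}V_{t+1}\le d+t$, the AM–GM inequality for the eigenvalues gives

$$
\det V_{t+1}\le e^{\Lambda_t}.\tag{1}
$$

**Lemma A.1.1 (Comparison).** *Under Conditions 3.1.1 and 3.1.2, all $u,v\in\mathbb R^K$ satisfy*

$$
\|p(u)-p(v)\|_1\le\frac{2L}{\gamma}\sum_a\min\{p_a(u),p_a(v)\}\,|u_a-v_a| .
$$

*Proof.* By symmetry, assume $Z:=Z(u)\ge Z(v)$. Then

$$
p_a(u)-p_a(v)\le\frac{f(u_a)-f(v_a)}{Z}\le\frac{L|u_a-v_a|}{Z},
\qquad
\frac{\gamma}{Z}\le\min\{p_a(u),p_a(v)\}.
$$

The $\ell^1$ distance between two distributions is twice the sum of the positive parts of their differences, so the claim follows. ∎

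**Lemma A.1.2 (Widths).** *Every learner satisfies $\mathbb E\,e^{W_T/2}\le e^{\Lambda_T}$. Consequently,*

$$
\mathbb E\,W_T\le2\Lambda_T,\qquad
\mathbb P\bigl(W_T>2\Lambda_T+2\ln(2/\delta)\bigr)\le\delta/2.\tag{2}
$$

*Proof.* The rank-one update gives $\det V_{t+1}=(1+w_{t,a_t}^2)\det V_t$. Since $1/(1+y)\le1-y/2$ on $[0,1]$,

$$
\mathbb E\left[\frac{\det V_t}{\det V_{t+1}}\,\middle|\,\mathcal F_t\right]
\le1-\frac12\sum_a\pi_t(a)w_{t,a}^2\le1-\frac{\sigma_t^2}{2}\le e^{-\sigma_t^2/2}.
$$

Both $W_t$ and $V_t$ are $\mathcal F_t$-measurable. Hence $\mathbb E[e^{W_t/2}/\det V_{t+1}]$ is nonincreasing in $t$, and it equals $1$ at $t=0$. Now apply (1). Jensen's and Markov's inequalities then give (2). ∎

**The reduction.** Consider any round in which $\pi_t=p(X_t\mu_t)$. Define the standardized error (with $0/0=0$) and the value gap by

$$
\rho_t=\max_a\frac{|(\mu_t-\mu^\star)\cdot x_{t,a}|}{w_{t,a}},\qquad
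g_t=J(X_t\mu^\star)-J(X_t\mu_t).
$$

By Cauchy–Schwarz, $\rho_t\le\|\mu_t-\mu^\star\|_{V_t}$.

Let $\mathrm{fr}_t$ and $\mathrm{rr}_t$ be the $t$-th terms of $\mathrm{FR}_T$ and $\mathrm{RR}_T$. Lemma A.1.1 and the identity $\mathrm{rr}_t=g_t+\pi_t\cdot X_t(\mu_t-\mu^\star)$ give, respectively,

$$
\mathrm{fr}_t\le\frac{2L}{\gamma}\,\rho_t\sigma_t,\qquad
\mathrm{rr}_t\le g_t+\rho_t\sigma_t.\tag{3}
$$

The second inequality uses neither condition on $f$. Summing over any set of such rounds up to $T$, we also have

$$
\sum_t\rho_t\sigma_t\le\Bigl(W_T\sum_t\rho_t^2\Bigr)^{1/2}.\tag{4}
$$

For each algorithm it therefore suffices to bound $\rho_t^2$ and to check that $g_t$ is nonpositive or has mean zero.

### A.2 Proof of Theorem 3.2.1

*Proof.* Draw each arm's sequence of rewards in advance. Hoeffding's inequality (1963) states that the average of $n$ independent variables in $[-1,1]$ deviates from its mean by more than $\alpha/\sqrt n$ with probability at most $2e^{-\alpha^2/2}$. Here this equals $\delta/(2KT)$. A union bound over arms and $n\le T$ shows that, with probability at least $1-\delta/2$, we have $\mu^\star\in\mathrm{CR}_t$ for all $K<t\le T$.

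On this event, $g_t\le0$ by the choice of $\mu_t$. Moreover,

$$
|\mu_{t,a}-\mu^\star_a|\le2\alpha/\sqrt{N_{t,a}}\le\sqrt8\,\alpha\,w_{t,a},
$$

so $\rho_t^2\le8\alpha^2$. By (4) and (2), $\sum_{K<t\le T}\rho_t\sigma_t\le B$ with probability at least $1-\delta$. Sum (3), and add at most $2$ to either regret for each of the first $K$ rounds. ∎

### A.3 Proof of Theorem 4.2.1

*Proof.* Let $S_t=V_t(\hat\mu_t-\mu^\star)=\sum_{s<t}\eta_sx_s-\mu^\star$. For $\theta\in\mathbb R^d$, put

$$
M_t(\theta)=\exp\bigl(\theta\cdot S_t-\tfrac12\|\theta\|_{V_t}^2\bigr).
$$

The ratio $M_{t+1}(\theta)/M_t(\theta)=\exp\bigl(\eta_t\,\theta\cdot x_t-\frac12(\theta\cdot x_t)^2\bigr)$ has conditional mean at most one, by sub-Gaussianity. Thus $\mathbb E\,M_t(\theta)\le M_1(\theta)$. Integrating over $\theta\in\mathbb R^d$ and completing the square on both sides gives

$$
\mathbb E\,\frac{\exp\bigl(\frac12\|\hat\mu_t-\mu^\star\|_{V_t}^2\bigr)}{\sqrt{\det V_t}}
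\le e^{\|\mu^\star\|_2^2/2}\le e^{1/2}.
$$

By (1) and Markov's inequality, $\mathbb P(\mu^\star\notin\mathrm{CR}_t)\le e^{(1+\Lambda_t-\beta_t)/2}\le\delta_t$. So, with probability at least $1-\delta/2$, we have $\mu^\star\in\mathrm{CR}_t$ for all $t$.

On this event, $g_t\le0$ and $\rho_t^2\le\|\mu_t-\mu^\star\|_{V_t}^2\le4\beta_T$ for $t\le T$. By (4) and (2), $\sum_{t\le T}\rho_t\sigma_t\le B$ with probability at least $1-\delta$. Sum (3). ∎

### A.4 Proof of Theorems 4.3.1 and 3.3.1

*Proof.* Let $\mathcal H_t$ consist of the observed past and $X_t$. The posterior density is proportional to

$$
\exp\Bigl(-\tfrac12\|\mu\|_2^2-\tfrac12\sum_{s<t}(r_s-\mu\cdot x_s)^2\Bigr).
$$

Given $\mathcal H_t$, the vectors $\mu^\star$ and $\mu_t$ are therefore independent with common law $\mathcal N(\hat\mu_t,V_t^{-1})$. In particular $\mathbb E\,g_t=0$, where integrability follows from $|J(X_t\mu)|\le\|\mu\|_2$.

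Also, $\mu_t-\mu^\star\sim\mathcal N(0,2V_t^{-1})$ given $\mathcal H_t$. Hence $z_a=(\mu_t-\mu^\star)\cdot x_{t,a}/w_{t,a}$ has law $\mathcal N(0,2)$, or is zero if $x_{t,a}=0$. Since $\rho_t=\max_a|z_a|$, we obtain

$$
\mathbb E\,\rho_t^2\le\mathbb E\|\mu_t-\mu^\star\|_{V_t}^2=2d,
\qquad
e^{\mathbb E\rho_t^2/8}\le\sum_a\mathbb E\,e^{z_a^2/8}\le\sqrt2\,K,
$$

the second by Jensen's inequality. Thus $\mathbb E\,\rho_t^2\le2\kappa$. By (4), Cauchy–Schwarz and (2),

$$
\mathbb E\sum_{t\le T}\rho_t\sigma_t\le\sqrt{2\Lambda_T\cdot2\kappa T}=B.
$$

Summing (3) in expectation proves Theorem 4.3.1. Theorem 3.3.1 is the case $X_t=I_K$, with $\kappa\le4\ln(2K)$. ∎

This completes the proof of all eight guarantees. The remaining two subsections are refinements.

### A.5 Proof of Theorem 4.3.2

*Proof.* Split $\mu_t-\mu^\star$ at $\hat\mu_t$. The minimum in Lemma A.1.1 lets us cross the weights, so that the error of each parameter is weighted by the policy of the *other* one:

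$$
\mathrm{fr}_t\le\frac{2L}{\gamma}\Bigl(\sum_a\pi_t(a)\,|(\mu^\star-\hat\mu_t)\cdot x_{t,a}|
+\sum_a\pi^\star_t(a)\,|(\mu_t-\hat\mu_t)\cdot x_{t,a}|\Bigr).
$$

Given $\mathcal H_t$, the two factors in each product are independent, and the two sums have the same law. Each absolute value has conditional mean $\sqrt{2/\pi}\,w_{t,a}$. Therefore

$$
\mathbb E\,\mathrm{FR}_T\le\frac{4L}{\gamma}\sqrt{\frac2\pi}\;\mathbb E\sum_{t\le T}\sigma_t .
$$

By (2), the last expectation is at most $\sqrt{T\,\mathbb E W_T}\le\sqrt{2T\Lambda_T}$. Since $8/\sqrt\pi<5$, the first bound follows.

In the multi-armed case, use instead $\mathbb E\,\sigma_t=\mathbb E\,w_{t,a_t}$ and

$$
\sum_{t\le T}w_{t,a_t}=\sum_a\sum_{n=1}^{N_{T+1,a}}\frac1{\sqrt n}\le2\sum_a\sqrt{N_{T+1,a}}\le2\sqrt{KT}.\tag{5}
$$

Since $8\sqrt{2/\pi}<7$, the second bound follows. ∎

### A.6 The Logarithmic Factor in Theorem 3.2.1

Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E[e^{-w_{t,a_t}}\mid\mathcal F_t]\le e^{-\sigma_t/2}$. Repeat the proof of Lemma A.1.2 with $\exp(\sum_{s<t}w_{s,a_s})$ in place of $\det V_t$ and (5) in place of (1). This gives

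$$
\mathbb E\exp\Bigl(\frac12\sum_{t\le T}\sigma_t\Bigr)\le e^{2\sqrt{KT}}.
$$

By Markov's inequality and $\sigma_t\le1$, with probability at least $1-\delta/2$,

$$
\sum_{t\le T}\sigma_t\le4\sqrt{KT}+\min\{T,\,2\ln(2/\delta)\}\le4\sqrt{KT}+\sqrt{2T\ln(2/\delta)} .
$$

Together with the bound $\rho_t\le\sqrt8\,\alpha$ from Appendix A.2, this shows that Theorem 3.2.1 also holds with

$$
B=\sqrt8\,\alpha\bigl(4\sqrt{KT}+\sqrt{2T\ln(2/\delta)}\bigr),
$$

which matches the explicit estimate of Wang et al. up to an absolute constant.
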